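# High-rate reliability of key agreement over classical-quantum channels and doubly minimized Rényi information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement over a classical-quantum channel, or from a classical-quantum state, with unlimited two-way public discussion and an eavesdropper who sees only that discussion. We determine the optimal error exponent at all rates above an explicit critical rate, allowing adaptive channel inputs. The exponent has a single-letter expression in terms of the doubly minimized sandwiched Rényi mutual information of order $\alpha\in[3/4,1]$. If the output states are faithful and not all equal, it strictly exceeds the sphere-packing exponent between the critical rate and capacity. The converse extends to arbitrary bipartite states. For classical sources and an eavesdropper who is also told the joint type, we show that the zero-rate exponent is the tumula information, and we determine the exponent at every rate if the source has full support.

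## I. Introduction

### A. Motivation and background

The mutual information measures the distance of a state $\rho_{AB}$ from a product state, and it makes no difference whether one or both factors are optimized. For the Petz divergence $D_\alpha$ and the sandwiched divergence $\widetilde D_\alpha$ the choice matters. We need three of the resulting quantities:

$$
\begin{aligned}
I_\alpha^{\uparrow\downarrow}(A:B)_\rho&=\min_{\tau_B}D_\alpha(\rho_{AB}\|\rho_A\otimes\tau_B),\\
I_\alpha^{\downarrow\downarrow}(A:B)_\rho&=\min_{\sigma_A,\tau_B}D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B),\\
\widetilde I_\alpha^{\downarrow\downarrow}(A:B)_\rho&=\min_{\sigma_A,\tau_B}\widetilde D_\alpha(\rho_{AB}\|\sigma_A\otimes\tau_B).
\end{aligned}
$$

The first governs a hypothesis testing problem [2] and also coding over classical-quantum (CQ) channels [11, 12]. The doubly minimized quantities have been interpreted through hypothesis testing [1, 3], the sandwiched one for $\alpha>1$.

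Schmitt, Girardi and Burri [1] introduced the reversed quantity

$$
T(A:B)_\rho=\min_{\sigma_A,\tau_B}D(\sigma_A\otimes\tau_B\|\rho_{AB}),
$$

the *tumula information*. Its singly minimized counterpart, the umlaut information, is a zero-rate exponent of assisted communication [4]. They asked whether double minimization has a similar role, and showed that the tumula information of a classical channel is not in general an exponent of assisted message transmission.

Secret key agreement is a natural place to look instead, because every product state is useless for it. Its capacity, against an eavesdropper without side information, is the mutual information for classical and CQ sources [5–7]. For classical sources, the second-order asymptotics [8] and bounds on exponents [9] are also known; the survey [10] posed the problem of exact exponents. We address that problem for noncommuting states and for adaptively used channels. Table I compares our results with known exponents.

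| Reference | Task | Exponent |
|---|---|---|
| [2] | Testing against $\rho_A\otimes\tau_B$ | $\sup_{\alpha\in(0,1)}\frac{1-\alpha}{\alpha}(I^{\uparrow\downarrow}_\alpha-R)$ |
| [3] | Testing against $\sigma_A\otimes\tau_B$, high rates | $\sup_{\alpha\in(1/2,1)}\frac{1-\alpha}{\alpha}(I^{\downarrow\downarrow}_\alpha-R)$ |
| [11, 12] | Coding over a CQ channel, high rates | $\sup_{\alpha\in[1/2,1]}\frac{1-\alpha}{\alpha}(\max_P I^{\uparrow\downarrow}_\alpha-R)$ |
| Theorem 2 | Key agreement over a CQ channel, high rates | $\sup_{\alpha\in[3/4,1]}\frac{1-\alpha}{2\alpha-1}(\max_P\widetilde I^{\downarrow\downarrow}_\alpha-R)$ |
| Theorem 5 | Key agreement from a classical source, joint type disclosed, $R\to0$ | $T(X:Y)$ |

*Table I. Error exponents at rate $R$. The maxima are over input distributions $P$.*

### B. Overview of results

Our main result, Theorem 2, determines the reliability function of key agreement for every CQ channel and every CQ source above a critical rate. Throughout, the eavesdropper holds neither a purification of the source nor the environment of the channel. Theorem 4 shows that two-way discussion strictly improves the exponent between the critical rate and capacity when the outputs are faithful and not all equal. Theorem 5 interprets the classical tumula information.

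**The protocol.** Bob decodes Alice's string by a sequence of gentle measurements while she sends longer and longer hashes. Incremental hashing was used for classical key agreement in [8], with a public stopping time. Here the stopping time is hidden from the eavesdropper. An event of probability $e^{-nD}$ that leaves only $nI$ nats of correlation then contributes atoms of size $e^{-n(I+D)}$ to her posterior distribution. This replaces the usual coefficient $(1-\alpha)/\alpha$ by $(1-\alpha)/(2\alpha-1)$. Bob's initial measurement leads to the sandwiched divergence, which is smaller than the Petz divergence. The converse shows that this is nevertheless optimal.

**The converse.** As in [13, 14], we compare the protocol with a run on product states. Noncommutativity and adaptivity together prevent the usual change of measure. We replace it by an analytic family of operators on the purifying systems, of the kind used in interpolation [17], and select one frequency of that family in each block of channel uses. The Rényi order changes from block to block according to Blackwell's approachability rule [16]. Varying the order between blocks goes back to Augustin's treatment of classical feedback, completed by Nakiboğlu [15].

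*Outline.* Section II fixes notation. Section III gives properties of $\widetilde I_\alpha^{\downarrow\downarrow}$ for CQ states, and Section IV states the operational results. The proofs are in the appendices.

## II. Preliminaries

Alphabets are finite, source and channel systems are finite-dimensional, and logarithms are natural. We write $\|\cdot\|_p$ for the Schatten (quasi-)norm and $\|\cdot\|$ for the operator or vector norm. Powers are taken on the support. The symbol $\mathrm{poly}(n)$ denotes a polynomially bounded factor, and $\mathcal T_t$ is the set of strings of type $t$.

### A. Divergences

With an order $\alpha\in[1/2,1]$ we always associate

$$
\theta=\frac{1-\alpha}{\alpha}\in[0,1],\qquad s=\frac{\theta}{1-\theta}=\frac{1-\alpha}{2\alpha-1}\in[0,\infty].
$$

The orders $1,\frac34,\frac23,\frac12$ correspond to $s=0,\frac12,1,\infty$. For $\alpha<1$, the divergences are given by

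$$
e^{-(1-\alpha)D_\alpha(\rho\|\sigma)}=\operatorname{Tr}[\rho^\alpha\sigma^{1-\alpha}],\qquad
e^{-\theta\widetilde D_\alpha(\rho\|\sigma)}=\|\rho^{1/2}\sigma^\theta\rho^{1/2}\|_\alpha .
$$

The Petz divergence is also used for orders in $(0,1/2)$. Both divergences are continuous and nondecreasing in $\alpha$ and equal the relative entropy at $\alpha=1$. Moreover $\widetilde D_\alpha\le D_\alpha$, and $\widetilde D_\alpha$ obeys data processing for $\alpha\ge1/2$ [19].

### B. Classical-quantum states and two tools

A CQ channel $x\mapsto\rho_x$ and a distribution $P$ on $\mathcal X$ define the CQ state $\rho_{XB}=\sum_xP(x)|x\rangle\langle x|\otimes\rho_x$. For a fixed source we omit symbols of probability zero. For a string $x$ we write $\rho_x=\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$. The quantum Sibson identity [2] gives

$$
e^{-\theta I^{\uparrow\downarrow}_{1-\theta}(X:B)}=\Big\|\sum_xP(x)\rho_x^{1-\theta}\Big\|_{1+s},\qquad 0<\theta<1. \tag{1}
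$$

*Universal state* [2, Lemma 1]. Let $d=\dim B$ and $g=(n+1)^{d^2}$. There is a permutation invariant state $\omega$ on $B^n$ with at most $g$ distinct eigenvalues such that $\tau\le g\omega$ for every permutation invariant state $\tau$.

*Quantum union bound* [18]. If projections $Q_1,\dots,Q_m$ are tested in sequence on a state $\sigma$, the probability that some test fails is at most $4\sum_i\operatorname{Tr}[\sigma(1-Q_i)]$.

## III. Properties

**Theorem 1 (Doubly minimized sandwiched information of CQ states).** Let $\rho_{XB}$ be a CQ state, let $\alpha\in[1/2,1)$, and write $\widetilde I_\alpha=\widetilde I_\alpha^{\downarrow\downarrow}(X:B)_\rho$.

(a) *Variational expressions.* With $\tau$ ranging over states and each $\zeta_x$ over positive definite operators of trace at most one,

$$
e^{-\theta\widetilde I_\alpha}=\max_\tau\sum_xP(x)\|\rho_x^{1/2}\tau^\theta\rho_x^{1/2}\|_\alpha
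=\inf_{(\zeta_x)}\Big\|\sum_xP(x)\rho_x^{1/2}\zeta_x^{-\theta}\rho_x^{1/2}\Big\|_{1+s}.
$$

(b) *Additivity.* $\widetilde I_\alpha$ is additive on tensor products of CQ states.

(c) *Radius formula.* $\max_P\widetilde I_\alpha=\min_\tau\max_x\widetilde D_\alpha(\rho_x\|\tau)$.

(d) *Comparison with the Petz information.* If $\alpha>1/2$, then $\widetilde I_\alpha\ge I^{\uparrow\downarrow}_{2-1/\alpha}(X:B)_\rho$. Equality holds if all $\rho_x$ are pure. The inequality is strict if the $\rho_x$ with $P(x)>0$ are faithful and not all equal.

*Proof.* See Appendix A.

For $\alpha\ge2/3$, part (b) is a special case of a theorem of Burri [3].

## IV. Operational interpretation in secret key agreement

### A. Key agreement with public discussion

A *device* is a finite family of bipartite states $(\rho^x_{AB})_x$. In one use, Alice privately chooses $x$, and Alice and Bob receive fresh systems in the state $\rho_{AB}^x$. A CQ channel is a device with trivial $A$. A source is a device with a single state.

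A protocol consists of $n$ uses, interleaved with arbitrary local quantum operations and finitely many public classical messages in both directions. In particular, inputs may depend on earlier messages. The parties finally output keys $K_A,K_B\in\{1,\dots,M\}$. If $F$ is the public transcript, the error is

$$
\varepsilon=\tfrac12\|P_{K_AK_BF}-P^*\|_1,\qquad P^*(k,k',f)=\frac{\delta_{kk'}}{M}P_F(f). \tag{2}
$$

Let $\varepsilon_n(R)$ be the infimum of the error for $M=\lceil e^{nR}\rceil$. No initial secret is available unless we explicitly provide a *seed*, meaning a uniform random variable known to Alice and Bob alone.

For a device, define

$$
\widetilde C_\alpha=\min_{\sigma_A,\tau_B}\max_x\widetilde D_\alpha(\rho^x_{AB}\|\sigma_A\otimes\tau_B),\qquad C=\widetilde C_1 .
$$

For a source, $\widetilde C_\alpha=\widetilde I_\alpha^{\downarrow\downarrow}$. For a CQ channel, $\widetilde C_\alpha=\max_P\widetilde I_\alpha^{\downarrow\downarrow}$ by Theorem 1(c), and $C$ is the Holevo capacity. Put

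$$
E_0(s)=s\,\widetilde C_{\frac{1+s}{1+2s}},\qquad
E_{\rm key}(R)=\sup_{s\ge0}\{E_0(s)-sR\},\qquad
R_c=\sup_{s>1/2}\frac{E_0(s)-E_0(1/2)}{s-1/2}.
$$

Monotonicity in the order gives $\widetilde C_{1/2}\le R_c\le\widetilde C_{3/4}$.

### B. Operational interpretation of the doubly minimized sandwiched information

**Theorem 2 (Reliability function).** For every CQ channel and every CQ source, and every $R>R_c$,

$$
\boxed{\;\lim_{n\to\infty}-\frac1n\log\varepsilon_n(R)=E_{\rm key}(R)=\sup_{\alpha\in[3/4,1]}\frac{1-\alpha}{2\alpha-1}\big(\widetilde C_\alpha-R\big).\;}
$$

For $R>R_c$, no $s>1/2$ gives a larger value of $E_0(s)-sR$ than $s=1/2$. The theorem therefore follows from the next proposition.

**Proposition 3 (Achievability and optimality).**

(a) For a CQ channel or CQ source and every $R>0$,

$$
\liminf_{n\to\infty}-\frac1n\log\varepsilon_n(R)\ge\sup_{0\le s\le1/2}\{E_0(s)-sR\}.
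$$

With a seed of $O(\log n)$ bits, the range extends to $0\le s\le1$.

(b) For every device and every $R>\widetilde C_{1/2}$, even with a seed of $o(n)$ bits,

$$
\limsup_{n\to\infty}-\frac1n\log\varepsilon_n(R)\le E_{\rm key}(R).
$$

*Proof.* See Appendices B.2 and B.3.

In particular, with a logarithmic seed the exponent of a CQ channel or source equals $E_{\rm key}(R)$ for all $R>\widetilde C_{2/3}$.

### C. Comparison with one-way protocols

Let $C_\beta=I_\beta^{\uparrow\downarrow}(X:B)$ for a CQ source, and let $C_\beta$ be its maximum over $P$ for a CQ channel. The sphere-packing exponent is

$$
E_{\rm sp}(R)=\sup_{s\ge0}s\big(C_{1/(1+s)}-R\big).
$$

A protocol is *one-way* if only Alice sends messages.

**Theorem 4 (Advantage of interaction).** Consider a CQ channel or CQ source whose states $\rho_x$ are faithful and not all equal. Then $R_c<C$. For every $R\in(R_c,C)$, one-way protocols have exponent at most $E_{\rm sp}(R)$, and

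$$
E_{\rm sp}(R)<E_{\rm key}(R).
$$

*Proof.* See Appendix B.4.

Some assumption on the outputs is necessary: for pure states, Theorem 1(d) gives $E_{\rm key}=E_{\rm sp}$.

### D. Zero-rate limit and the tumula information

The protocol behind Theorem 2 conceals how noisy the observations were. We now consider an eavesdropper who knows this. For a classical source $P_{XY}$, define $\varepsilon_n^{\rm type}(R)$ by appending the joint type of the two observed strings to $F$ in (2). Alice and Bob are not given this type. Write $I(V)$ for the mutual information of a distribution $V_{XY}$.

**Theorem 5 (Eavesdropper who knows the joint type).** For every classical source and every $R>0$,

$$
\min_{I(V)\le R}D(V\|P)\le\liminf_{n\to\infty}-\frac1n\log\varepsilon_n^{\rm type}(R)
\le\limsup_{n\to\infty}-\frac1n\log\varepsilon_n^{\rm type}(R)\le\inf_{I(V)<R}D(V\|P).
$$

Both bounds tend to $T(X:Y)_P$ as $R\to0^+$. If $P$ has full support, they coincide for every $R>0$.

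*Proof.* See Appendix C.

The same optimization arises in testing against independence [21]. If Alice feeds a classical channel with i.i.d. inputs and optimizes their distribution, the zero-rate exponent becomes $\sup_{P_X}T(X:Y)$, the channel tumula information of [1]. This is consistent with the negative result of [1], which concerns message transmission.

In the model of Theorem 2, we have not determined the exponent below $R_c$. Eavesdroppers with side information about the individual symbols, and achievability for general bipartite states, are also outside our results.

## Appendix A: Proof of Theorem 1

Let $Y\ge0$, and let $\zeta>0$ have trace at most one. Let $y_i$ be the diagonal entries of $Y$ in an eigenbasis of $\zeta$. Concavity and Hölder's inequality give

$$
\operatorname{Tr}Y^\alpha\le\sum_iy_i^\alpha\le\Big(\sum_iy_i\zeta_i^{-\theta}\Big)^\alpha .
$$

Equality in the first step forces $Y$ to be diagonal, and equality in both forces $Y\propto\zeta^{1+\theta}$. Letting $\zeta$ approach $Y^\alpha/\operatorname{Tr}Y^\alpha$, we obtain

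$$
\|Y\|_\alpha=\inf_\zeta\operatorname{Tr}[Y\zeta^{-\theta}]. \tag{A1}
$$

**(a)** By data processing under dephasing of $X$, the minimizer $\sigma_X$ may be taken to be a distribution $Q$. Then

$$
e^{-(1-\alpha)\widetilde D_\alpha(\rho_{XB}\|Q\otimes\tau)}=\sum_xQ(x)^{1-\alpha}\big(P(x)\|\rho_x^{1/2}\tau^\theta\rho_x^{1/2}\|_\alpha\big)^\alpha .
$$

Maximizing over $Q$ by Hölder's inequality gives the first expression.

Now insert (A1), with $Z_x=\zeta_x^{-\theta}$. The function $\operatorname{Tr}[\tau^\theta\sum_xP(x)\rho_x^{1/2}Z_x\rho_x^{1/2}]$ is continuous and concave in $\tau$, and linear in $(Z_x)$. The set $\{Z>0:\operatorname{Tr}Z^{-1/\theta}\le1\}$ is convex. Sion's minimax theorem and $\max_\tau\operatorname{Tr}[\tau^\theta Y]=\|Y\|_{1+s}$ give the second expression.

**(b)** Product choices make the first expression supermultiplicative and the second submultiplicative.

**(c)** The sum in the first expression is linear in $P$ and, by (A1), concave in $\tau$. Exchange $\min_P$ and $\max_\tau$.

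**(d)** Letting $\zeta\to\rho_x$ in (A1), along operators that commute with $\rho_x$, gives

$$
\|\rho_x^{1/2}\tau^\theta\rho_x^{1/2}\|_\alpha\le\operatorname{Tr}[\rho_x^{1-\theta}\tau^\theta].
$$

This is an equality for pure $\rho_x$. For faithful $\rho_x$, equality requires $\rho_x^{1/2}\tau^\theta\rho_x^{1/2}\propto\rho_x^{1+\theta}$, that is, $\tau=\rho_x$. Average over $x$, maximize over $\tau$, and use (1) with $1-\theta=2-1/\alpha$. The maximum is attained, so strictness is preserved. ∎

## Appendix B: Proofs for key agreement

### 1. Two lemmas

The first lemma is the majorization argument familiar from deterministic entanglement transformations [20].

**Lemma 6 (Exact extraction).** Suppose both parties know $x$, and its conditional distribution $p$ given the transcript satisfies $\max_xp(x)\le1/M$. Then one further message produces a key of size $M$ with zero error.

*Proof.* The vector $Mp$ has entries in $[0,1]$ with sum $M$. The extreme points of this polytope are the indicators of $M$-element sets. Hence $p$ is a mixture, with weights $w(\mathcal A)$, of uniform distributions on such sets $\mathcal A$. Alice announces $\mathcal A\ni x$ with probability $w(\mathcal A)/(Mp(x))$. Given $\mathcal A$, the position of $x$ in $\mathcal A$ is uniform and serves as the key. ∎

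**Lemma 7 (Independent keys).** Let $P^*$ be as in (2). Let $Q$ be a mixture of $G$ distributions, under each of which $K_A$ and $K_B$ are independent given $F$. Then $\sum\sqrt{P^*Q}\le\sqrt{G/M}$.

*Proof.* For $G=1$, Cauchy–Schwarz gives

$$
\sum\sqrt{P^*Q}=M^{-1/2}\sum_f\sqrt{P_F(f)Q_F(f)}\sum_k\sqrt{Q_A(k|f)Q_B(k|f)}\le M^{-1/2}.
$$

For a mixture with weights $w_i$, use subadditivity of the square root and $\sum_i\sqrt{w_i}\le\sqrt G$. ∎

### 2. Proof of achievability

By Theorem 1(c), the channel case follows from the source case by using i.i.d. inputs. Fix a CQ source and $s\in(0,1]$. We may assume that $E=s(\widetilde I_\alpha-R)>0$. Fix $\delta\in(0,E)$ and put

$$
\eta=e^{-n(E-\delta)}.
$$

We construct a protocol with error at most $\mathrm{poly}(n)\,\eta$ for large $n$. It needs no seed if $s\le1/2$. Letting $\delta\to0$ then proves Proposition 3(a). In this proof, $x$ denotes a string in $\mathcal X^n$.

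**Step 1: Decomposition into classes.** Bob first dephases his system with respect to the eigenspaces of $\omega$. This turns $\rho_x$ into a state $\hat\rho_x$ that commutes with $\omega$.

A *class* is a pair $c=(t_c,k_c)$ consisting of a type and an integer. If $x$ has type $t_c$, let $\Pi_{x,c}$ be the spectral projection of $\hat\rho_x\omega^{-1}$ for $[e^{k_c},e^{k_c+1})$. Otherwise put $\Pi_{x,c}=0$. For $x\in\mathcal T_{t_c}$ define

$$
r_c=\operatorname{Tr}[\hat\rho_x\Pi_{x,c}],\qquad q_c=\operatorname{Tr}[\omega\Pi_{x,c}],\qquad
a_c=P^n(x)r_c,\qquad p_c=|\mathcal T_{t_c}|\,a_c .
$$

By permutation invariance these numbers do not depend on the choice of $x$. Since $\hat\rho_x=\sum_c\hat\rho_x\Pi_{x,c}$, we may imagine that $(x,c)$ is drawn with probability $a_c$ and that Bob receives $\sigma_{x,c}=\hat\rho_x\Pi_{x,c}/r_c$. Neither party is told $c$.

Because $\omega\ge1/(gd^n)$, classes with $k_c>\log(gd^n)$ have probability zero. Because $r_c\le e^{k_c+1}q_c$, classes with $k_c\le\log\eta-1$ have total probability at most $\eta$. Only $O(n^{|\mathcal X|})$ classes remain. Thus the classes with $p_c<\eta$ have total probability at most $\mathrm{poly}(n)\,\eta$. Label the others $1,\dots,J$ so that

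$$
p_1\ge\dots\ge p_J\ge\eta,\qquad J=O(n^{|\mathcal X|}).
$$

Let $N_j=\|\sum_x\Pi_{x,j}\|\ge1$. The normalized projection onto the top eigenspace of this sum is permutation invariant, so it is at most $g\omega$. Hence $N_j\le g|\mathcal T_{t_j}|q_j$, that is,

$$
a_jN_j\le g\,p_jq_j. \tag{B1}
$$

For $x\in\mathcal T_{t_j}$,

$$
r_j^\alpha q_j^{1-\alpha}\le e^{(k_j+1)\alpha}q_j\le e^\alpha\operatorname{Tr}[\hat\rho_x^\alpha\omega^{1-\alpha}]
\le e^\alpha g\,\|\omega^{\theta/2}\rho_x\omega^{\theta/2}\|_\alpha^\alpha .
$$

The last step holds because compressing a positive operator to one of the at most $g$ eigenspaces of $\omega$ cannot increase its ordered eigenvalues. Take the power $1/\alpha$ and sum over $x\in\mathcal T_{t_j}$ with weights $P^n(x)$. Theorem 1(a) and (b) give

$$
p_jq_j^\theta\le eg^2e^{-n\theta\widetilde I_\alpha}.
$$

Raise this to the power $1/\theta=1+1/s$ and use (B1). For large $n$ we obtain

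$$
M\,a_jN_j\,(p_j/\eta)^{1/s}\le\mathrm{poly}(n)\,e^{-n\delta/s}\le e^{-n\delta/2}. \tag{B2}
$$

**Step 2: The protocol.** Put

$$
b_j=\lceil\log_2(p_j/\eta)\rceil,\qquad \ell_j=\lceil\log_2N_j\rceil+b_j .
$$

Alice announces independent, uniformly random functions $h:\mathcal X^n\to\{0,1\}^{\max_j\ell_j}$ and $\phi_j:\mathcal X^n\to\{0,1\}^{b_j}$. For every type $t$ she maintains a public bit string $w_t$, initially empty. She starts in the *active* mode. Stage $j=1,\dots,J$ runs as follows.

1. If $w_{t_j}$ has fewer than $\ell_j$ bits, Alice extends it to that length. If she is active and $x$ has type $t_j$, she uses the corresponding bits of $h(x)$. Otherwise she uses fresh random bits.

2. Let $\mathcal B_j$ consist of those $x'\in\mathcal T_{t_j}$ for which $h(x')$ and $w_{t_j}$ agree in the first $\ell_j$ bits. Put $S_j=\sum_{x'\in\mathcal B_j}\Pi_{x',j}$. If Bob has not yet decoded, he tests the spectral projection $\Gamma_j$ of $S_j$ for $[1/2,\infty)$. On a positive outcome he decodes $\hat x$ with the measurement $\{S_j^{-1/2}\Pi_{x',j}S_j^{-1/2}\}_{x'\in\mathcal B_j}$, completed by a failure outcome.

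3. If Bob decoded in this stage, he sends $\phi_j(\hat x)$. Otherwise he sends $b_j$ fresh random bits. If the message equals $\phi_j(x)$, Alice privately and permanently leaves the active mode.

All $J$ stages are always executed, so all message lengths are fixed in advance.

**Step 3: Comparison with an ideal run.** Fix $(x,c)$ with $c\le J$. In the *ideal run*, Bob's tests are negative before stage $c$, he decodes $x$ at stage $c$, and Alice leaves the active mode exactly then.

Condition on the random functions and on all fresh bits, and form $S_j$ from the messages of the ideal run. Let

$$
\gamma_j=\sum_{x'\in\mathcal B_j\setminus\{x\}}\operatorname{Tr}[\sigma_{x,c}\Pi_{x',j}].
$$

For $j<c$ we have $\sigma_{x,c}\Pi_{x,j}=0$ and $\Gamma_j\le2S_j$. Hence $\operatorname{Tr}[\sigma_{x,c}\Gamma_j]\le2\gamma_j$.

For stage $c$, note that $x\in\mathcal B_c$. Take a unit vector $\psi$ in the range of $\Pi_{x,c}$, let $\xi$ be the outcome of measuring $S_c$ on $\psi$, and write $\mathbb E\xi=1+\gamma$. Since $S_c\ge|\psi\rangle\langle\psi|$, we have $\xi>0$ and $\mathbb E\xi^{-1}\le1$. Therefore

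$$
\mathbb E\frac{(\xi-1)^2}{\xi}\le\gamma,\qquad\text{so}\qquad\Pr[\xi<1/2]\le2\gamma .
$$

By Jensen's inequality,

$$
\langle\psi|S_c^{-1/2}\Pi_{x,c}S_c^{-1/2}|\psi\rangle\ge(\mathbb E\xi^{-1/2})^2\ge\frac1{1+\gamma}\ge1-\gamma .
$$

Averaging over the eigenvectors of $\sigma_{x,c}$ replaces $\gamma$ by $\gamma_c$. Dilate the decoding measurement to a projective one and apply the quantum union bound. Bob's outcomes then differ from the ideal ones with probability at most $12\sum_{j\le c}\gamma_j$.

The ideal messages depend on $h$ only through $h(x)$. Consequently $\mathbb E\gamma_j\le2^{-\ell_j}N_j\le\eta/p_j$. The only other way to leave the ideal run is that a random message at a stage $j<c$ equals $\phi_j(x)$. This has probability $2^{-b_j}\le\eta/p_j$. The total probability of a deviation is therefore at most

$$
\sum_{c\le J}p_c\sum_{j\le c}\frac{13\eta}{p_j}\le13J^2\eta, \tag{B3}
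$$

where we used $p_c\le p_j$ for $j\le c$.

**Step 4: Extraction of the key.** Assume $s\le1/2$. Let $\mu=\sum_{c\le J}p_c$, which is at least $1/2$ for large $n$. Define $P^{\rm id}$ by drawing $(x,c)$ conditioned on $c\le J$ and performing the ideal run. By Step 1 and (B3), the real and ideal distributions of $(x,\hat x,f)$ are within $\mathrm{poly}(n)\,\eta$ in total variation. Here $f$ consists of the random functions and all messages.

In the ideal run, all message bits are uniformly random except for two groups: Bob's $b_c$ bits at stage $c$, and the first

$$
L_c=\max\{\ell_j:j\le c,\ t_j=t_c\}
$$

bits of $w_{t_c}$. If $U$ is the uniform distribution on transcripts, then $P^{\rm id}(x,f)=U(f)Z_x(f)$, where

$$
Z_x(f)=\frac1\mu\sum_{c\le J:\;x\in\mathcal T_{t_c}}a_c\,2^{L_c+b_c}\,\mathbf 1[\text{these bits agree with }\phi_c(x)\text{ and }h(x)].
$$

Let $j$ attain the maximum defining $L_c$. It has the same type as $c$ and $p_j\ge p_c$, so $a_j\ge a_c$ and $b_j\ge b_c$. Since $1/s\ge2$, (B2) yields

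$$
a_c2^{L_c+b_c}\le8a_jN_j(p_j/\eta)^2\le8e^{-n\delta/2}/M. \tag{B4}
$$

Thus $0\le Z_x\le\kappa$, where $\kappa=16Je^{-n\delta/2}/M$.

Under $U$, condition on the messages of the $J$ stages. The variables $Z_x$ are then independent, because each depends only on the values of the random functions at $x$. Their sum $Z$ has mean one. The Chernoff bound gives

$$
P^{\rm id}[Z<1/2]\le U[Z<1/2]\le e^{-1/(8\kappa)},
$$

which is doubly exponentially small. For every other transcript and large $n$,

$$
P^{\rm id}(x|f)=Z_x/Z\le2\kappa\le1/M .
$$

The parties apply Lemma 6 to $P^{\rm id}(\cdot|f)$, with Bob using $\hat x$ and with arbitrary outputs where the procedure is undefined. The real output distribution is then within $\mathrm{poly}(n)\,\eta$ of a perfect key with some transcript distribution. Replacing that transcript distribution by the real one at most doubles the distance. This proves the claim without a seed.

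**Step 5: A logarithmic seed.** Let the seed be uniform on a set of at least $J+1$ elements. Replace Bob's messages as follows. When he decodes, he sends the seed. At every other stage he sends a uniformly random unused element different from the seed. Alice leaves the active mode when she receives the seed.

In the ideal run, Bob's messages form a uniformly random sequence of distinct elements, independent of $x$, $c$, $h$ and Alice's messages. Use that distribution for them in $U$. The factor $2^{b_c}$ then disappears from $Z_x$, and (B4) contains only one power of $p_j/\eta$. Thus (B2) suffices for all $s\le1$. ∎

### 3. Proof of optimality

We first note that $\widetilde C_\alpha\downarrow\widetilde C_{1/2}$ as $\alpha\downarrow1/2$; this follows by inserting an optimal product state for order $1/2$. Hence, for $R>\widetilde C_{1/2}$, the expression $E_0(s)-sR$ is negative for all large $s$. The convex function $E_{\rm key}$ is therefore finite and continuous on $(\widetilde C_{1/2},\infty)$.

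Fix $\delta>0$ with $R-2\delta>\widetilde C_{1/2}$, and put $E'=E_{\rm key}(R-2\delta)$. For every $\theta\in[0,1]$,

$$
\theta(\widetilde C_\alpha+\delta)\le\theta(R-\delta)+(1-\theta)E'. \tag{B5}
$$

Consider a protocol with error $\varepsilon$ and a seed taking $G=e^{o(n)}$ values.

**Step 1: A bound on overlaps.** Purify the seed, and dilate all local operations and messages to isometries. For an operator $Y$ on $AB$, write $|Y\rangle=(Y\otimes1)\sum_i|ii\rangle$, where the second factor is a purifying system. One use of the device is the isometry

$$
|x\rangle\mapsto|x\rangle\,|\sqrt{\rho^x}\rangle . \tag{B6}
$$

The record of $x$ on the right and the purifying system belong to the *environment* and are never acted on again. Let $\Psi$ be the final vector.

Let $\Psi'$ be the final vector when the $i$th use instead supplies a fixed product state $\pi_i$, regardless of $x$. Let $W=\Lambda\Psi'$, where $\Lambda$ is a contraction on the environment. We claim that

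$$
|\langle\Psi|W\rangle|\le\sqrt{G/M}+\sqrt{2\varepsilon}\,\|W\|. \tag{B7}
$$

Let $P$, $Q$ and $w$ be the squared norms of the components of $\Psi$, $\Psi'$ and $W$ with a given value of $(K_A,K_B,F)$. Then $w\le Q$ pointwise and $\sum w=\|W\|^2$. Thus

$$
|\langle\Psi|W\rangle|\le\sum\sqrt{Pw}\le\sum\sqrt{P^*Q}+\|\sqrt P-\sqrt{P^*}\|_2\,\|W\|.
$$

Given the seed, the comparison run consists of local operations and public messages on a product state. Its keys are therefore independent given the seed and the transcript. Lemma 7 and $\|\sqrt P-\sqrt{P^*}\|_2^2\le2\varepsilon$ prove (B7).

**Step 2: An analytic family for one use.** Fix $\theta\in[0,1]$. Take a product state attaining $\widetilde C_\alpha$, and mix each factor with the maximally mixed state using weight $1-e^{-\delta/2}$. The resulting product state $\pi$ dominates $e^{-\delta}$ times the original one. It also satisfies $\pi\ge\mu_0 1$ for some $\mu_0>0$ independent of $\theta$. By operator monotonicity,

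$$
1\ge n_x:=\|\pi^{\theta/2}\sqrt{\rho^x}\|_{2\alpha}\ge\lambda:=e^{-\theta(\widetilde C_\alpha+\delta)/2}.
$$

Write the polar decomposition as $\pi^{\theta/2}\sqrt{\rho^x}=n_xU_xH_x$, with $U_x$ unitary, $H_x\ge0$ and $\operatorname{Tr}H_x^{2\alpha}=1$. For complex $z$ define

$$
\Lambda_x(z)=\frac{\lambda}{n_x}\,\pi^{-z/2}U_xH_x^{\alpha z}.
$$

Since $\alpha(1-\theta)=2\alpha-1$, this family satisfies

$$
\begin{aligned}
\|\Lambda_x(z)\|&\le1&&\text{if }\operatorname{Re}z=0,\\
\|\sqrt\pi\,\Lambda_x(z)\|_2&\le1&&\text{if }\operatorname{Re}z=1,\\
\operatorname{Tr}[\sqrt{\rho^x}\sqrt\pi\,\Lambda_x(1-\theta)]&=\lambda&&\text{for every }x.
\end{aligned} \tag{B8}
$$

Each $\Lambda_x(z)$ is a sum of at most $(\dim AB)^2$ terms of the form $e^{\nu z}$ times a fixed operator. The real frequencies are $\nu=-\frac12\log p+\alpha\log h$, where $p$ and $h$ are nonzero eigenvalues of $\pi$ and $H_x$.

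These frequencies are bounded uniformly in $x$ and $\theta$. Indeed, $\mu_0\le p\le1$. Also, $\sqrt{\rho^x}\pi^\theta\sqrt{\rho^x}\ge\mu_0\rho^x$ and the two sides have the same support. Hence $\sqrt{\mu_0r}\le h\le1$, where $r$ is the smallest nonzero eigenvalue of any $\rho^x$.

**Step 3: One block of uses.** Consider $m$ consecutive uses together with the surrounding operations. Let $V$ be their real isometry, and let $V'$ be the comparison isometry that supplies $\pi$ at each use. On the new environment systems define

$$
\Lambda(z)=\sum_{x_1,\dots,x_m}|x_1\dots x_m\rangle\langle x_1\dots x_m|\otimes\bigotimes_{i=1}^m\Lambda_{x_i}(z)^{\mathsf T}=\sum_\nu e^{\nu z}\Lambda^{(\nu)}.
$$

The last sum is over distinct frequencies. Each is a sum of $m$ numbers from a set of bounded size. So there are at most $(m+1)^{c_0}$ of them, and $|\nu|\le c_0m$, with $c_0$ independent of $m$, $\theta$ and the protocol.

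The operator $\Lambda(z)V'$ is obtained from $V$ by replacing every map (B6) by

$$
|x\rangle\mapsto|x\rangle\,|\sqrt\pi\,\Lambda_x(z)\rangle .
$$

By (B8), $\Lambda(z)$ is a contraction on the line $\operatorname{Re}z=0$, and $\Lambda(z)V'$ is a contraction on the line $\operatorname{Re}z=1$. Averaging $e^{-\nu z}\Lambda(z)$ along either vertical line isolates $\Lambda^{(\nu)}$. Consequently

$$
\|\Lambda^{(\nu)}\|\le1,\qquad\|\Lambda^{(\nu)}V'\|\le e^{-\nu}. \tag{B9}
$$

At $z=1-\theta$, the adjoint of (B6) composed with its replacement is $\lambda$ times the identity, because the last line of (B8) does not depend on $x$. Cancelling the steps from last to first gives

$$
\sum_\nu e^{\nu(1-\theta)}\,V^\dagger\Lambda^{(\nu)}V'=\lambda^m\,1. \tag{B10}
$$

This identity holds however the inputs depend on earlier messages.

Let $\Psi_-$ and $W_-$ be any two vectors entering the block. By (B10), there is a frequency $\nu$ for which $\Psi_+=V\Psi_-$ and $W_+=\Lambda^{(\nu)}V'W_-$ satisfy

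$$
|\langle\Psi_+|W_+\rangle|\ge(m+1)^{-c_0}\lambda^me^{-\nu(1-\theta)}|\langle\Psi_-|W_-\rangle|.
$$

Set

$$
u=\theta(\widetilde C_\alpha+\delta)+\frac{2(1-\theta)\nu}{m},\qquad v=u-\frac{2\nu}{m}.
$$

Together with (B9), we obtain

$$
|\langle\Psi_+|W_+\rangle|^2\ge\frac{e^{-mu}}{(m+1)^{2c_0}}|\langle\Psi_-|W_-\rangle|^2,\qquad
\|W_+\|^2\le e^{-m(u-v)}\|W_-\|^2. \tag{B11}
$$

Moreover $\theta u+(1-\theta)v=\theta(\widetilde C_\alpha+\delta)$. By (B5), the vector $y=(u-R+\delta,\;v-E')$ satisfies

$$
\langle y,(\theta,1-\theta)\rangle\le0,\qquad|y|\le c_1, \tag{B12}
$$

where $c_1$ is independent of $m$, $\theta$ and the protocol.

**Step 4: Choice of the orders.** Fix an integer $k$ with $c_1/\sqrt k\le\delta/2$. Divide the protocol into $k$ blocks of $m=\lceil n/k\rceil$ uses, adding ignored uses if necessary. Start with $\Psi_0=W_0$ equal to the initial unit vector, and apply Step 3 to each block in turn.

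Let $\Delta_b=y_1+\dots+y_b$, and let $\Delta_b^+$ be its componentwise positive part. For block $b+1$, choose $(\theta,1-\theta)$ proportional to $\Delta_b^+$, or arbitrarily if $\Delta_b^+=0$. Then (B12) gives

$$
|\Delta_{b+1}^+|^2\le|\Delta_b^++y_{b+1}|^2\le|\Delta_b^+|^2+c_1^2 .
$$

Thus $|\Delta_k^+|\le c_1\sqrt k$, and so

$$
\frac1k\sum_bu_b\le R-\frac\delta2,\qquad\frac1k\sum_bv_b\le E'+\frac\delta2 .
$$

The selected orders and frequencies are deterministic numbers that depend only on the protocol. They define a fixed sequence of product states, and hence a comparison vector $\Psi'$ as in Step 1. By (B9), the final vector $W=W_k$ is obtained from $\Psi'$ by a contraction on the environment. By (B11),

$$
|\langle\Psi|W\rangle|^2\ge e^{-n(R-\delta/2)-o(n)},\qquad
\frac{|\langle\Psi|W\rangle|^2}{\|W\|^2}\ge e^{-n(E'+\delta/2)-o(n)},
$$

uniformly over protocols. The first quantity exceeds $4G/M$ for large $n$. Therefore (B7) implies

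$$
\varepsilon\ge\frac{|\langle\Psi|W\rangle|^2}{8\|W\|^2}\ge e^{-n(E'+\delta/2)-o(n)}.
$$

Letting $n\to\infty$ and then $\delta\to0$ proves Proposition 3(b). ∎

### 4. Proof of Theorem 4

**The interval is nonempty.** The Petz divergence between distinct states with equal supports is strictly increasing in the order. Hence

$$
\widetilde I_{3/4}^{\downarrow\downarrow}\le D_{3/4}(\rho_{XB}\|\rho_X\otimes\rho_B)<I(X:B).
$$

For a channel, apply this to a distribution attaining $\widetilde C_{3/4}>0$. In both cases $R_c\le\widetilde C_{3/4}<C$.

**One-way protocols.** As in [8, Section II], Alice can use a maximal coupling to make her key exactly uniform and independent of $F$. The keys then disagree with probability at most $2\varepsilon$.

For a channel, condition on $F$ and fix the best input string for each key value. This gives an ordinary code with $M$ messages and average error at most $2\varepsilon$. The sphere-packing theorem [11] bounds the exponent of such codes by $E_{\rm sp}$ at its points of continuity. These include $R$, since $E_{\rm sp}$ is convex and is bounded by $E_{\rm key}<\infty$ near $R$, by Theorem 1(d).

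For a source, run the protocol on $\rho_X^{\otimes n}\otimes\tau_B^{\otimes n}$. The distribution of $(K_A,F)$ is unchanged, and $K_B$ is independent of $K_A$ given $F$. The keys thus agree with probability $1/M$. Agreement is therefore a test with type-I error at most $2\varepsilon$ and type-II error at most $e^{-nR}$ for every $\tau_B$. The optimal type-I exponent of such tests is $E_{\rm sp}(R)$ [2].

**Strictness.** Since $C_\beta\to C>R$ as $\beta\to1$, we have $E_{\rm sp}(R)>0$. The continuous function $s(C_{1/(1+s)}-R)$ is at most $E_0(s)-sR$, which is negative for large $s$. Its supremum is therefore attained at some $s\in(0,\infty)$. At this $s$, Theorem 1(d) gives $sC_{1/(1+s)}<E_0(s)$. For a channel, apply part (d) to a distribution attaining $C_{1/(1+s)}>0$; its support contains two inputs with different outputs. ∎

## Appendix C: Proof of Theorem 5

The error is the average, over the joint type $V$, of the error $\varepsilon_V$ conditioned on that type. Given $V$, the pair of strings is uniform on $\mathcal T_V$.

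### 1. Proof of achievability

We first reduce Bob's uncertainty to a short list and then resolve the list interactively, in the spirit of [22].

Fix $\delta>0$ and an integer $k>\delta^{-1}\log|\mathcal Y|$. Put $N=\lceil e^{n(R+\delta)}\rceil$, and call $V$ *good* if $I(V)\ge R+2\delta$. Alice announces the type $t$ of her string. If no good type has this marginal, the parties give up. Otherwise $|\mathcal T_t|\ge N$ for large $n$.

For a code $\mathcal C\subseteq\mathcal T_t$, let $\mathcal L(y)$ be the set of codewords whose joint type with $y$ is good. For large $n$ there is a code of size $N$ with the following properties.

1. $|\mathcal L(y)|\le k$ for every $y$.
2. For every good $V$ with marginal $t$, if $(c,y)$ is uniform among the pairs in $\mathcal T_V$ with $c\in\mathcal C$, then $\Pr[|\mathcal L(y)|>1]\le e^{-n\delta/2}$.
3. Every pattern on $k$ coordinates that occurs in $\mathcal T_t$ occurs in at least a fraction $\frac12n^{-k}$ of the codewords.

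To see this, choose $\mathcal C$ uniformly at random. For fixed $y$, the fraction of $\mathcal T_t$ that has a good joint type with $y$ is at most $\beta=\mathrm{poly}(n)e^{-n(R+2\delta)}$. Property 1 fails with probability at most $|\mathcal Y|^n(N\beta)^{k+1}\to0$. The probability in property 2 has mean at most $N\beta$, so Markov's inequality and a union bound over types apply. Each pattern in property 3 has frequency at least $n^{-k}$ in $\mathcal T_t$, and its frequency in $\mathcal C$ has variance at most $1/N$. Chebyshev's inequality and a union bound over the polynomially many patterns complete the argument.

Alice picks $c\in\mathcal C$ uniformly and announces a uniformly random permutation that maps her string to $c$. Bob applies it to his string. Given $V$ and the permutation, the resulting pair $(c,y)$ is distributed as in property 2.

Bob announces a set of $k$ coordinates on which the words of $\mathcal L(y)$ are pairwise distinct. Such a set exists by property 1. If the list has at most one element, he chooses the set uniformly. Alice announces the symbols of $c$ at these coordinates. If $V$ is good, Bob now knows $c$, and he announces $V$.

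Condition on a good $V$ and on the permutation. By properties 2 and 3, each possible pair of coordinate set and pattern has probability at least

$$
n^{-k}\big(\tfrac12n^{-k}-e^{-n\delta/2}\big)\ge\tfrac14n^{-2k}
$$

for large $n$. The posterior probability of each codeword is thus at most $4n^{2k}/N\le1/M$. Lemma 6 gives $\varepsilon_V=0$.

The total error is at most the probability that $V$ is not good. By the method of types, its exponent is at least $\min_{I(V)\le R+2\delta}D(V\|P)$. Compactness and lower semicontinuity allow us to let $\delta\to0$.

### 2. Proof of optimality

The uniform distribution on $\mathcal T_V$ is at most $\mathrm{poly}(n)e^{nI(V)}$ times the product of the uniform distributions on its marginal type classes. The same inequality holds between the corresponding output distributions $P_V$ and $Q$ of any protocol. Under $Q$ the keys are independent given the transcript. By Lemma 7,

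$$
1-\varepsilon_V\le\sum\sqrt{P_V^*P_V}\le\sqrt{\mathrm{poly}(n)\,e^{nI(V)}/M}.
$$

Hence $\varepsilon_V\to1$ along any sequence of types converging to a distribution with mutual information below $R$. Choose these types within the support of the limit. Since $P^n(\mathcal T_V)\ge e^{-nD(V\|P)}/\mathrm{poly}(n)$, the upper bound follows.

Finally, both bounds are at most $T(X:Y)_P$, because product distributions are feasible. By compactness and lower semicontinuity, the lower bound tends to $\min_{I(V)=0}D(V\|P)=T(X:Y)_P$ as $R\to0^+$.

If $P$ has full support, replace a minimizer $V$ of the lower bound by $(1-\lambda)V+\lambda V_XV_Y$. The marginals are unchanged, so convexity bounds its mutual information by $(1-\lambda)R<R$. Its divergence from $P$ tends to $D(V\|P)$ as $\lambda\to0^+$. The two bounds therefore coincide. ∎

## References

[1] L. Schmitt, F. Girardi and L. Burri, *Tumula information and doubly minimized Petz Rényi lautum information*, arXiv:2603.17005.

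[2] M. Hayashi and M. Tomamichel, *Correlation detection and an operational interpretation of the Rényi mutual information*, J. Math. Phys. 57, 102201 (2016).

[3] L. Burri, *Doubly minimized Petz and sandwiched Rényi mutual information: Operational interpretation from binary quantum state discrimination*, arXiv:2406.03213, and the companion paper arXiv:2406.01699.

[4] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta and L. Lami, *Umlaut information*, arXiv:2503.18910.

[5] U. Maurer, *Secret key agreement by public discussion from common information*, IEEE Trans. Inf. Theory 39 (1993).

[6] R. Ahlswede and I. Csiszár, *Common randomness in information theory and cryptography I*, IEEE Trans. Inf. Theory 39 (1993).

[7] I. Devetak and A. Winter, *Distillation of secret key and entanglement from quantum states*, Proc. R. Soc. A 461 (2005).

[8] M. Hayashi, H. Tyagi and S. Watanabe, *Secret key agreement: General capacity and second-order asymptotics*, arXiv:1411.0735.

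[9] T.-H. Chou, V. Y. F. Tan and S. C. Draper, *The sender-excited secret key agreement model: Capacity, reliability and secrecy exponents*, arXiv:1107.4148.

[10] M. Sudan, H. Tyagi and S. Watanabe, *Communication for generating correlation: A unifying survey*, arXiv:1904.09563.

[11] M. Dalai, *Lower bounds on the probability of error for classical and classical-quantum channels*, IEEE Trans. Inf. Theory 59 (2013).

[12] J. M. Renes, *Tight lower bound on the error exponent of classical-quantum channels*, IEEE Trans. Inf. Theory 71 (2025); K. Li and D. Yang, *Reliability function of classical-quantum channels*, Phys. Rev. Lett. 134 (2025).

[13] H. Tyagi and S. Watanabe, *Converses for secret key agreement and secure computing*, IEEE Trans. Inf. Theory 61 (2015).

[14] T. Nuradha and M. M. Wilde, *Fidelity-based smooth min-relative entropy: Properties and applications*, arXiv:2305.05859.

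[15] B. Nakiboğlu, *The sphere packing bound for DSPCs with feedback à la Augustin*, arXiv:1806.11531.

[16] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. 6 (1956).

[17] S. Beigi, *Sandwiched Rényi divergence satisfies data processing inequality*, J. Math. Phys. 54, 122202 (2013).

[18] J. Gao, *Quantum union bounds for sequential projective measurements*, Phys. Rev. A 92, 052331 (2015).

[19] M. Tomamichel, *Quantum Information Processing with Finite Resources*, Springer (2016).

[20] M. A. Nielsen, *Conditions for a class of entanglement transformations*, Phys. Rev. Lett. 83, 436 (1999).

[21] A. Lapidoth and C. Pfister, *Testing against independence and a Rényi information measure*, Proc. IEEE Information Theory Workshop (2018).

[22] A. Orlitsky, *Worst-case interactive communication I: Two messages are almost optimal*, IEEE Trans. Inf. Theory 36 (1990).
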